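# On the Price of Fixing Slates in Advance: Tight Bounds for Identifying Hierarchical Logit Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nested logit tree records which items compete with one another. For the version of the model in which each node has a fixed weight, Benson, Kumar, and Tomkins recover a tree on $N$ items from $O(N^2)$ adaptively chosen slates of two or three items. Yu, Ma, and Zhao recently showed that for a single layer of nests in general position, $O(\log N)$ large slates suffice and can be fixed in advance. We determine how far such savings extend to fixed-weight trees of arbitrary depth.

We prove that a fixed family of slates that identifies every such tree has at least $N\ln N-3N$ members. The bound allows slates of any size and exact choice probabilities, and it already holds at depth four with generic weights. We match it within a constant factor by giving $N\log_2N$ slates whose exact probabilities identify every tree.

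When slates are limited to $k\ge3$ items, the optimal number is $\Theta(N^3/k^3+N^2/k+N\log N)$, and the first term disappears for generic weights. When slates of any size may be drawn at random in advance, with failure probability $1/4$, the optimal number is $\Theta(N)$.

**Keywords:** discrete choice; nested logit; experimental design; lower bounds

## 1. INTRODUCTION

We consider an experimenter who wants to learn how users choose among $N$ items. She commits to a list of *slates*, or subsets of the items, offers each one to many users, and records the choice frequencies. Each distinct slate has a cost: it may occupy a store or need a manager's approval. Our question is how long her list must be.

We study this question in the nested logit model of Benson, Kumar, and Tomkins [2]. The items are the leaves of an unknown tree, and a user walks down from the root, choosing among the available branches in proportion to fixed weights. Benson et al. recover the tree with $O(N^2)$ adaptive queries about triples of items, and show that no deterministic algorithm with such queries does better. If the queries are fixed in advance, $\Theta(N^3)$ are needed [4].

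Neither lower bound applies to large slates. Indeed, Yu, Ma, and Zhao [12] identify a single layer of nests, under a general position assumption, from only $O(\log N)$ fixed slates. One might hope for a similar design for all trees.

An example shows the obstacle. A town has many sushi bars, many ramen shops, and one pizzeria. In one model, a diner picks sushi, ramen, or pizza with equal weights. In another, she first picks Japanese food or pizza at odds of two to one, and then flips a coin between sushi and ramen. The models agree on every slate that offers both sushi and ramen, and on every slate that omits the pizzeria. To tell them apart, a slate must include the pizzeria and leave out an *entire* cuisine. The experimenter must arrange this without knowing which restaurants serve which cuisine.

We turn this obstacle into tight bounds. Our contributions, stated for exact choice probabilities, are as follows.

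(i) We prove that a fixed design that identifies all trees needs at least $N\ln N-3N$ slates, and we construct one with at most $N\log_2N$. The lower bound uses a tree of depth four that is ambiguous under *every* choice of weights, so assuming generic weights does not help.

(ii) For every limit $k\ge3$ on the slate size, we determine the optimal number of slates up to a constant factor. There are three regimes (Table 1). For trees of bounded depth and bounded weight ratios, our designs need only polynomially many samples.

(iii) We show that the logarithmic factor requires both a deterministic design and depth four. With slates of unrestricted size, the answer is $\Theta(N)$ for randomized non-adaptive designs, and also for fixed designs on trees of depth three.

**Table 1:** Optimal number of fixed slates of size at most $k$, up to constant factors.

| | $3\le k\le\sqrt N$ | $\sqrt N\le k\le N/\log N$ | $N/\log N\le k\le N$ |
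|---|---|---|---|
| All weights | $N^3/k^3$ | $N^2/k$ | $N\log N$ |
| Generic weights | $N^2/k$ | $N^2/k$ | $N\log N$ |

## 2. PRELIMINARIES

### 2.1 Nested logit with fixed weights

Let $V=\{1,\dots,N\}$, with $N\ge3$. A *model* consists of a rooted tree $T$ with leaf set $V$ and a weight $w(v)>0$ on each non-root node. Every internal node has at least two children. The *depth* of $T$ is the largest number of edges on a root-to-leaf path.

The set $L(v)$ of items at or below a node $v$ is a *cluster*. For $X\subseteq V$, write $X(v)=X\cap L(v)$, and say that $v$ *meets* $X$ if this set is nonempty. Let $W_X(v)$ be the total weight of the children of $v$ that meet $X$. We abbreviate $X\cup\{y\}$ to $X+y$.

A slate is a nonempty set $S\subseteq V$. Given $S$, the user starts at the root and moves from each node $v$ to a child $u$ that meets $S$, with probability $w(u)/W_S(v)$. We write $P(i\mid S)$ for the probability of ending at item $i$, and $P(K\mid S)$ for that of ending in a set $K$. This is the model of [2], also called the *hierarchical logit*. It differs from McFadden's model [8], in which the weight of a nest depends on which of its items are offered.

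If two siblings $u,u'$ both meet $S$, then
$$\frac{P(L(u)\mid S)}{P(L(u')\mid S)}=\frac{w(u)}{w(u')}.\tag{1}$$
We regard two models as equal if they have the same clusters and the same weight ratios between siblings.

The *restriction* $T|U$ is the tree on $U$ whose clusters are the nonempty sets $U(v)$. For $i,j\in U$, the set $U(\operatorname{lca}(i,j))$ is the smallest cluster of $T|U$ containing $i$ and $j$. Every non-singleton cluster of $T$ has the form $L(\operatorname{lca}(i,j))$, so $T$ is determined by its restrictions to triples.

### 2.2 Adding one item

Our designs compare an item's probability on two slates, one contained in the other. Yu et al. [12] call such a ratio a boost factor.

**OBSERVATION 2.1.** *Let $X$ be a slate, let $y\notin X$, and let $v$ be the lowest ancestor of $y$ that meets $X$. Then $P(x\mid X+y)<P(x\mid X)$ for $x\in X(v)$, and $P(x\mid X+y)=P(x\mid X)$ for every other $x\in X$.*

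Indeed, among the nodes that meet $X$, only $v$ gains an available child when $y$ is added. We write $C_X(y)=X(v)$ for the set of items that lose probability to $y$.

### 2.3 Designs

A *design* is a family $\mathcal F$ of slates. It *identifies* a model if no other model has the same distributions $P(\cdot\mid S)$ for all $S\in\mathcal F$. Let $m(N,k)$ be the minimum size of a design that has slates of at most $k$ items and identifies every model. Define $m_{\rm gen}(N,k)$ in the same way, except that for each tree the design may fail on a set of weights of Lebesgue measure zero.

**THEOREM 2.2.** *For all $N\ge3$,*
$$N\ln N-3N\ \le\ m_{\rm gen}(N,N)\ \le\ m(N,N)\ \le\ N\log_2N.$$
*For all $3\le k\le N$, with absolute implied constants,*
$$m(N,k)=\Theta\!\left(\frac{N^3}{k^3}+\frac{N^2}{k}+N\log N\right),\qquad m_{\rm gen}(N,k)=\Theta\!\left(\frac{N^2}{k}+N\log N\right).$$

Section 3 proves the upper bounds, and Section 4 proves the lower bounds.

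## 3. RECOVERING THE TREE FROM A FIXED DESIGN

We first show that a chain of slates reveals a binary refinement of the tree (Section 3.1). Several chains together reveal the tree itself (Section 3.2). We then handle bounded slates (Section 3.3), generic weights (Section 3.4), and finite samples (Section 3.5).

In each of our designs, every pair of items shares a slate. Once the tree is known, Equation 1 therefore supplies the weights.

### 3.1 What one chain reveals

Let $\pi$ be an ordering of a set $U\subseteq V$. Its *chain* is the family of its prefixes with at least two items. Singleton slates need not be offered, since their distributions are known.

For each internal node $v$ meeting $U$, list the children that meet $U$ as $v_1,\dots,v_d$, in order of their first appearance in $\pi$. The *initial unions* at $v$ are the sets
$$U(v_1)\cup\dots\cup U(v_j),\qquad 1\le j\le d.$$
Let $\mathcal B_\pi$ consist of all initial unions and all singletons of $U$. This is the cluster family of the binary tree obtained from $T|U$ by joining the children of each node one at a time.

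The family $\mathcal B_\pi$ contains every cluster of $T|U$. Its other members are the initial unions with $1<j<d$, which we call *spurious*. A spurious set formed at $v$ has least common ancestor $v$.

**PROPOSITION 3.1.** *The choice probabilities on the chain of $\pi$ determine $\mathcal B_\pi$.*

PROOF. We build the family one item at a time. Suppose it is known for a prefix $X$, and let $y$ be the next item. Observation 2.1 gives $C=C_X(y)=X(v)$. We claim that the family for $X+y$ is given by the following rule:

> Add $y$ to each member that strictly contains $C$. Then insert $\{y\}$ and $C+y$.

To check this, consider the initial unions at each node.

- At $v$, the child containing $y$ is new and comes last. The old initial unions, which are subsets of $C$ and include $C$, remain. The set $C+y$ is added.
- At a proper ancestor of $v$, the order of the children is unchanged. Initial unions containing $C$ gain $y$. The others are disjoint from $C$ and do not change.
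- Nodes strictly below $v$ on the path to $y$ contribute only $\{y\}$.
- At every other node, the initial unions do not change. Each is a subset of $C$ or is disjoint from it.

Together these changes are exactly the rule. □

### 3.2 A design with $N\log_2N$ slates

A spurious set depends on where the chain starts, whereas a true cluster does not.

**PROPOSITION 3.2.** *For each $c\in U$, let $\pi_c$ be any ordering of $U$ that begins with $c$. The clusters of $T|U$ are exactly the members of $\bigcap_{c\in U}\mathcal B_{\pi_c}$.*

PROOF. Every cluster lies in the intersection. Suppose that $K$ lies in the intersection and is not a cluster, and let $v$ be its least common ancestor. Then $K$ is a spurious initial union at $v$ for every $\pi_c$. Choose $c\in U(v)\setminus K$. Under $\pi_c$, the child of $v$ containing $c$ comes first, so every initial union at $v$ contains $c$. This is a contradiction. □

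We need a chain starting at every item, but the chains can share most of their slates. For disjoint nonempty sets $X=\{x_1,\dots,x_p\}$ and $Y=\{y_1,\dots,y_q\}$, define
$$\operatorname{Link}(X,Y)=\{X\cup\{y_1,\dots,y_j\}:1\le j\le q\}\ \cup\ \{Y\cup\{x_1,\dots,x_i\}:1\le i\le p\}.$$
These $p+q-1$ slates extend any chain ending at $X$ or at $Y$ to one ending at $X\cup Y$.

**Algorithm 1.** A fixed design and its recovery procedure.

```
function Design(U)
    if |U| = 1 then return the empty family
    Split U into X and Y whose sizes differ by at most one.
    return Design(X) ∪ Design(Y) ∪ Link(X, Y)

function Recover(U)
    for each c in U do
        Take the chain in the design that starts at c and ends at U.
        Build its family B_c by the rule in Proposition 3.1.
    return the sets that belong to every B_c
```

**Complexity analysis.** By induction, $\operatorname{Design}(U)$ contains a chain from each item of $U$ to $U$. Its size $f(n)$, for $n=|U|$, satisfies the merge sort recurrence
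$$f(n)=f(\lceil n/2\rceil)+f(\lfloor n/2\rfloor)+n-1,\qquad f(1)=0.$$
Thus $f(n)=n\lceil\log_2n\rceil-2^{\lceil\log_2n\rceil}+1\le n\log_2n$, which proves $m(N,N)\le N\log_2N$. Recovery takes polynomially many operations.

### 3.3 Slates of bounded size

To respect a size limit, we divide the items into blocks. Linking two blocks reveals the tree on their union. A third block then costs only one more slate.

**PROPOSITION 3.3.** *Let $X,Y,Z$ be disjoint nonempty sets with union $U$. The tree $T|U$ is determined by the restrictions of $T$ to the three pairwise unions, together with the choice probabilities on those unions and on $U$.*

PROOF. We find $U(v)$ for the least common ancestor $v$ of each pair of items. For a pair within one block, it can be read from the two restrictions containing that block. By symmetry, it remains to treat $v=\operatorname{lca}(x,y)$ with $x\in X$ and $y\in Y$. The sets $A=X(v)$ and $B=Y(v)$ are known from $T|(X\cup Y)$, so we need only $Z(v)$.

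If $v=\operatorname{lca}(x,x')$ for some $x'\in X$, this is visible in $T|(X\cup Y)$, and we read $Z(v)$ from $T|(X\cup Z)$. We may therefore assume that
$$\text{the child of $v$ containing $y$ does not meet $X$.}\tag{2}$$

Let $u_x$ and $u_y$ be the lowest ancestors of $x$ and $y$, respectively, that meet $Z$. The given restrictions determine $X(u_x)$, $Z(u_x)$, $Y(u_y)$, and $Z(u_y)$.

*It suffices to decide whether $Z(v)$ is empty.* If it is nonempty, then $u_x$ and $u_y$ lie at or below $v$. Either one of them equals $v$, or they lie in the subtrees of different children of $v$. In both cases, $Z(v)$ is the smallest cluster of $T|Z$ containing $Z(u_x)\cup Z(u_y)$.

*The easy cases.* The set $Z(v)$ is empty exactly when $u_x$ is strictly above $v$. The same holds for $u_y$, and in that case $u_x=u_y$. So if $Z(u_x)\ne Z(u_y)$, then $Z(v)$ is nonempty. If $X(u_x)\ne A$, comparing these two sets tells us which of $u_x$ and $v$ is higher. The same applies if $Y(u_y)\ne B$.

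*The remaining case.* We now have
$$X(u_x)=A,\qquad Y(u_y)=B,\qquad Z(u_x)=Z(u_y)=:D.$$
There is a node $r$ with $U(r)=A\cup B\cup D$. If $Z(v)$ is empty, take $r=u_x=u_y$. Otherwise take $r=v$. To see that this works, note that $u_x$ and $u_y$ share the items of $D$, so one is an ancestor of the other. The higher one contains both $x$ and $y$ and hence equals $v$.

Fix $z\in D$ and compute
$$q=\frac{P(z\mid U)}{P(A\cup B\cup D\mid U)},\qquad q'=\frac{P(z\mid X\cup Z)}{P(A\cup D\mid X\cup Z)}.$$
These are the probabilities of walking from $r$ to $z$ on the two slates. Hence
$$\frac{q'}{q}=\prod_t\frac{W_U(t)}{W_{X\cup Z}(t)},\tag{3}$$
where $t$ ranges over the path from $r$ to the parent of $z$. Every factor is at least one.

Suppose $Z(v)$ is empty. Then all of $B=Y(r)$ lies under a single child of $r$, which contains $x$ and does not meet $Z$. Removing $Y$ makes no child unavailable at any node of the path, so $q'=q$.

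Suppose $Z(v)$ is nonempty. Then $u_y$ lies on the path. Its child containing $y$ does not meet $Z$, by the definition of $u_y$, and does not meet $X$, by (2). The factor at $u_y$ exceeds one, so $q'>q$. Comparing $q$ with $q'$ thus decides the remaining case. □

**PROPOSITION 3.4.** *For $3\le k\le N$,*
$$m(N,k)\le N\log_2k+12N^2/k+36N^3/k^3.$$

PROOF. Let $b=\lfloor k/3\rfloor\ge k/5$. Partition $V$ into $g=\lceil N/b\rceil$ nonempty blocks of size at most $b$, so that $3\le g\le6N/k$. Offer:

1. $\operatorname{Design}(X)$ for each block $X$, at most $N\log_2k$ slates in all;
2. $\operatorname{Link}(X,Y)$ for each pair of blocks, at most $g^2b\le12N^2/k$ slates;
3. the union of each three blocks, at most $g^3/6\le36N^3/k^3$ slates.

Every slate has at most $k$ items. Propositions 3.1 and 3.2 recover the tree on each union of two blocks, and Proposition 3.3 recovers it on each union of three. Every triple of items lies in such a union, so $T$ is determined. □

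### 3.4 Generic weights

The third group of slates is needed only when the weights satisfy a coincidence.

**PROPOSITION 3.5.** *For $3\le k\le N$, we have $m_{\rm gen}(N,k)\le N\log_2k+12N^2/k$.*

PROOF. The first two groups determine the tree on each union of two blocks. By Equation 1, they also determine all the pairwise odds $o_{xy}=P(x\mid\{x,y\})/P(y\mid\{x,y\})$.

A tree on three items has four possible shapes, and each forces an identity. If $\{x,y\}$ is a cluster of $T|\{x,y,z\}$, then $o_{xz}=o_{yz}$. If the restriction is a star, then $o_{xy}o_{yz}=o_{xz}$.

In the first case, $(o_{xy},o_{xz},o_{yz})=(s,t,t)$, where $s$ and $t$ are weight ratios at different nodes. The identity of another shape holds only if $s\in\{1,t,1/t\}$. For a star, the identity of another shape holds only if two siblings have equal weights. So outside a set of weights of measure zero, each triple satisfies only its own identity. Any model with the same pairwise odds then has the same triples, and hence the same tree and weight ratios. □

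### 3.5 Working from samples

**PROPOSITION 3.6.** *Suppose the tree is known to have depth at most $h$ and sibling weight ratios at most $R$. With the design of Proposition 3.4, or that of Algorithm 1 when $k=N$, the tree can be recovered with probability $1-\delta$ from $O((Rk)^{h+2}\log(N/\delta))$ independent choices per slate.*

PROOF. Let $\gamma=1/(Rk)$. Every offered item has probability at least $\gamma^h$. By the multiplicative Chernoff bound and a union bound, the stated number of choices estimates all these probabilities within a factor $e^{\pm\gamma/20}$, with probability $1-\delta$. The same accuracy follows for probabilities of sets.

Tree recovery uses the data only to test whether $P(x\mid X)/P(x\mid X+y)$, or the ratio in Equation 3, equals one. Each ratio is a product of terms $W_{S'}(t)/W_S(t)$ with $S\subseteq S'$. It is therefore either one or at least $1+\gamma$, so its logarithm is either zero or at least $\gamma/2$. The ratio involves at most four probabilities, so we know its logarithm within $\gamma/5$. A threshold of $\gamma/4$ answers every test correctly. □

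## 4. HOW MANY SLATES ARE NECESSARY?

We now prove the lower bounds. Section 4.1 extracts a combinatorial condition from the restaurant example. Section 4.2 shows that this condition forces each item to appear in many small slates. Sections 4.3 and 4.4 sum these requirements over the items.

### 4.1 Two trees that are hard to tell apart

Let $A$ and $B$ be disjoint nonempty sets of items, and let $c\notin A\cup B$. A slate *separates* $(A,B,c)$ if it contains $c$ and meets exactly one of $A$ and $B$. A design is *separating* if each such triple is separated by one of its slates.

Consider the following two trees.

```
   T1:       p              T2:       p
            / \                     / | \
           u   c                   α  β  c
          / \
         α   β
```

The children of $\alpha$ are the items of $A$, and the children of $\beta$ are the items of $B$. If either set is a singleton, its node is that leaf. Any remaining items are siblings of $p$ under a new root. Both trees have depth at most four.

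**PROPOSITION 4.1.** *For every weighting of $T_1$, there is a weighting of $T_2$ with the same choice probabilities on all slates that do not separate $(A,B,c)$.*

PROOF. Rescale the children of $u$ so that $w(\alpha)+w(\beta)=w(u)$. This does not change the first model. Give the nodes of $T_2$ the same weights. The two walks can differ only between $p$ and the nodes $\alpha,\beta,c$.

If a slate meets both $A$ and $B$, the total available weight $W$ at $p$ is the same in both trees. The walk moves from $p$ to $\alpha$ with probability $w(\alpha)/W$ in both, and likewise for $\beta$ and, if it is offered, $c$. On any other non-separating slate, at most one of $\alpha,\beta,c$ is available, so there is no choice to make. □

Thus even a design for generic weights must be separating.

The ambiguity also affects prediction. Take $(w(\alpha),w(c),w(\beta))=(1,t,t^2)$ and $a\in A$. On the slate $\{a,c\}$, item $c$ has probability less than $1/t$ in the first model and greater than $1-1/t$ in the second. A design that is not separating cannot guarantee any error below $1/2$, even for predictions on pairs.

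### 4.2 The slates that contain one item

Fix a separating design $\mathcal F$ and an item $c$. Let $\mathcal F_c$ be the family of slates in $\mathcal F$ that contain $c$.

There are two classical ways to find sets $A$ and $B$ such that each slate meets both or neither. Linear dependence works when there are few slates, as in the theorems of Lindström [7] and Seymour [10]. Random coloring works when the slates are large, as in the argument of Erdős [5]. A design may contain many large slates as well as some small ones, so we use both methods at once.

**PROPOSITION 4.2.** *If $\mathcal J\subseteq\mathcal F_c$ has $j\le N-3$ members, then*
$$\sum_{S\in\mathcal F_c\setminus\mathcal J}2^{-|S|}\ \ge\ 2^{-j-3}.$$
*In particular, $|\mathcal F_c|\ge N-2$.*

PROOF. Introduce a real variable $z_i$ for each item $i\ne c$, and impose the equations
$$\sum_{i\ne c}z_i=0,\qquad \sum_{i\in S\setminus\{c\}}z_i=0\quad(S\in\mathcal J).\tag{4}$$
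There are $N-1$ variables and $j+1\le N-2$ equations. Gaussian elimination gives at most $j+1$ pivot variables and at least one free variable. Set the free variables to independent uniform signs, and solve for the pivots.

Let $A=\{i:z_i>0\}$ and $B=\{i:z_i<0\}$. Since $z$ is nonzero and sums to zero, both sets are nonempty. Each slate in $\mathcal J$ meets both or neither. The design is separating, so for every outcome of the signs, some slate in $\mathcal F_c\setminus\mathcal J$ meets exactly one of them.

A slate $S\in\mathcal F_c$ contains at least $|S|-j-2$ items with free variables. It can meet exactly one of $A$ and $B$ only if all these variables have the same sign. That event has probability at most $2^{j+3-|S|}$. The union bound now gives the inequality.

If $|\mathcal F_c|\le N-3$, taking $\mathcal J=\mathcal F_c$ would make the sum empty, which is impossible. □

The following consequence says, roughly, that $c$ must lie in about $t$ slates of size at most $t$, for every $t$.

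**PROPOSITION 4.3.** *For every integer $3\le t\le N$,*
$$\sum_{S\in\mathcal F_c}\min\{1,2^{t-|S|}\}\ \ge\ t-2.$$

PROOF. Let $\mathcal J$ consist of the slates in $\mathcal F_c$ with at most $t$ items, and let $j=|\mathcal J|$. The claim is immediate if $j\ge t-2$. Otherwise $j\le t-3\le N-3$, and Proposition 4.2 bounds the sum below by $j+2^{t-j-3}$. Since $2^i\ge i+1$ for integers $i\ge0$, this is at least $t-2$. □

### 4.3 An $N\ln N$ lower bound

**PROPOSITION 4.4.** *Every separating design has at least $N\ln N-3N$ slates.*

PROOF. Divide the unit cost of each slate equally among its items:
$$|\mathcal F|=\sum_{c\in V}\ \sum_{S\in\mathcal F_c}\frac1{|S|}.\tag{5}$$
We bound each inner sum by combining the inequalities of Proposition 4.3. Put
$$\lambda_t=\frac1{(t+2)(t+3)},\qquad \phi(s)=\sum_{t\ge3}\lambda_t\min\{1,2^{t-s}\}.$$
Note that $\sum_{t\ge s}\lambda_t=1/(s+2)$ for $s\ge3$.

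We claim that $\phi(s)\le1/s$ for every positive integer $s$. For $s\le5$, this follows from $\phi(s)\le1/5$. When $s\ge5$ increases by one, the terms with $t\le s$ are halved and the others are unchanged. By induction,
$$\phi(s+1)=\frac{\phi(s)}2+\frac1{2(s+3)}\le\frac1{2s}+\frac1{2(s+3)}\le\frac1{s+1},$$
where the last inequality is equivalent to $s\ge3$. This proves the claim.

For every item $c$, the claim and Proposition 4.3 give
$$\begin{aligned}\sum_{S\in\mathcal F_c}\frac1{|S|}&\ \ge\ \sum_{S\in\mathcal F_c}\phi(|S|)\ \ge\ \sum_{t=3}^N\lambda_t(t-2)\\&\ =\ \sum_{t=3}^N\left(\frac1{t+2}-5\lambda_t\right)\ \ge\ \ln\frac{N+3}5-1\ >\ \ln N-3.\end{aligned}$$
Substituting into Equation 5 completes the proof. □

### 4.4 Lower bounds for bounded slates

**PROPOSITION 4.5.** *For $3\le k\le N$, we have $m_{\rm gen}(N,k)\ge N(N-2)/k$ and $m(N,k)\ge N^3/k^3$.*

PROOF. In a separating design, each item lies in at least $N-2$ slates, by Proposition 4.2. Counting incidences gives the first bound.

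The second adapts the covering argument for triple queries [4]. Suppose no slate contains all of $a,b,c$. Form a subtree on these items with all weights equal to one, and attach it and any other items to a common root. Whether its inner cluster is $\{a,b\}$ or $\{b,c\}$, any two of the three items split its probability equally when the third is absent. The design cannot distinguish these two models. Hence an identifying design covers every triple, and it has at least $\binom N3/\binom k3\ge N^3/k^3$ slates. □

We have $m\ge m_{\rm gen}$, and the maximum of a fixed number of terms is within a constant factor of their sum. The additive loss of $3N$ is absorbed by $N^2/k\ge N$. Propositions 4.1, 4.4, and 4.5 therefore give the lower bounds in Theorem 2.2, and its proof is complete.

The lower bounds on $m(N,k)$ need only depth four and weights in $\{1,2\}$. On this class, Proposition 3.6 attains the same order of slates with polynomially many samples. So the tradeoff is also tight when the experimenter observes individual choices.

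## 5. WHEN ARE LINEARLY MANY SLATES ENOUGH?

We now allow slates of any size and show two ways to remove the logarithmic factor. Both start from a single chain and test which of the resulting sets are spurious.

### 5.1 Testing a candidate cluster

Let $\mathcal B$ be the binary tree revealed by the ordering $(1,\dots,N)$. Of two siblings in $\mathcal B$, call the one with the smaller least item *older*. The root, the leaves, and all younger siblings are clusters of $T$. Call the other members *doubtful*.

**PROPOSITION 5.1.** *Let $K$ be doubtful, with children $A,B$ and sibling $C$ in $\mathcal B$. Suppose that $S$ meets $C$ and exactly one of $A$ and $B$. Then $K$ is a cluster of $T$ if and only if*
$$\frac{P(K\mid S)}{P(C\mid S)}=\frac{P(K\mid V)}{P(C\mid V)}.$$

PROOF. For some node $u$ and some $i\ge2$, we have $K=L(u_1)\cup\dots\cup L(u_{i-1})$ and $C=L(u_i)$. If $i=2$, then $K$ is a cluster, and both ratios equal $w(u_1)/w(u_2)$. If $i>2$, then $K$ is spurious, and $S$ misses at least one of $u_1,\dots,u_{i-1}$. By Equation 1, the ratio is then strictly smaller on $S$ than on $V$. □

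### 5.2 Randomized designs

A randomized design draws all its slates before seeing any data. The model is fixed independently of this draw.

**PROPOSITION 5.2.** *Let $0<\delta<1/2$. There is a randomized design with $O(N\log(1/\delta))$ slates from whose exact probabilities each model is recovered with probability at least $1-\delta$. Any randomized design with this guarantee needs a budget of at least $(1/2-\delta)N$ slates.*

PROOF. For the upper bound, offer the chain of $(1,\dots,N)$. In addition, for each $a\in\{1,2,4,\dots\}$ with $a\le N/2$, draw
$$r_a=\left\lceil10\ln\frac{(N/a)^2}{\delta}\right\rceil$$
independent uniform colorings of $V$ with $4a$ colors. Offer every nonempty color class. The number of slates is at most $N+\sum_a4ar_a=O(N\log(1/\delta))$.

Consider a doubtful set whose children satisfy $a\le\min\{|A|,|B|\}<2a$, and fix $c\in C$. In one coloring with $4a$ colors, the class of $c$ misses the smaller child with probability at least $1/2$. Independently, it meets the other child with probability at least $1-e^{-1/4}>1/5$. So the chance that no coloring supplies a slate for Proposition 5.1 is at most $e^{-r_a/10}\le\delta(a/N)^2$.

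At most $N/a$ nodes of $\mathcal B$ have two children of size at least $a$. Indeed, the nodes of size at least $a$ form a tree with at most $N/a$ leaves. The total failure probability is therefore at most $\sum_a\delta a/N\le\delta$.

For the lower bound, choose $c$ uniformly. Assign each other item to $A$ or $B$ by a fair coin, conditioned on both sets being nonempty. This conditioning can only reduce the chance that a given set of items lies on one side. A fixed slate of size $s\ge2$ thus separates $(A,B,c)$ with probability at most $(s/N)2^{2-s}\le2/N$, and a singleton never does.

If no slate separates the triple, the learner sees the same data under the two models of Proposition 4.1 and is correct on at most one. With a budget of $M$ slates, averaging gives $2(1-\delta)\le1+2M/N$. □

### 5.3 Trees of depth three

**PROPOSITION 5.3.** *If the tree is known to have depth at most three, the smallest fixed design that identifies every model has between $N-2$ and $3N$ slates.*

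PROOF. For the upper bound, offer the chain of $(1,\dots,N)$, all pairs $\{1,x\}$, and all slates $V\setminus\{x\}$. Let $K$ be doubtful, with sibling $C$. If $1\in K$, apply Proposition 5.1 to $\{1,c\}$ for any $c\in C$.

Now suppose $1\notin K$. If $K$ is a cluster, then it belongs to the first child of a node other than the root. That child has depth at least two, so its own children are leaves. Hence $K$ is a cluster if and only if it is the cluster of the parent of some leaf $x$. Observation 2.1 gives each such cluster as $C_{V\setminus\{x\}}(x)+x$.

For the lower bound, suppose there are at most $N-3$ slates. Fix $c$ and impose Equation 4 for all the slates. A nonzero solution gives disjoint nonempty sets $A,B\subseteq V\setminus\{c\}$ such that each slate meets both or neither. Modify the two trees of Section 4.1 by making $p$ the root and attaching all remaining items to it. They now have depth at most three. With $w(u)=w(\alpha)+w(\beta)$, the available weight at $p$ is the same in both trees on every offered slate, so their choice probabilities agree. □

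## 6. OTHER RELATED WORK

The closest work is that of Benson et al. [2], whose model and recovery problem we study, and that of Yu et al. [12], who emphasize the number of distinct fixed slates. The main identification theorem of [12] concerns one layer of nests with dissimilarity parameters in $[0,1]$, where the value zero gives fixed-weight nests. It comes with an $\Omega(\log N)$ lower bound, and the authors also discuss deeper nesting. Our results show that a logarithmic design cannot extend to fixed-weight trees of depth four under any assumption that excludes only a null set of weights. This remains true with their always-available outside option, since attaching that option above $p$ does not affect Proposition 4.1.

Tree recovery from triples goes back at least to Pearl and Tarsi [9]. Emamjomeh-Zadeh and Kempe [4] give noise-tolerant adaptive algorithms for binary trees, as well as the cubic non-adaptive bound. Kovach and Tserenjigmid [6] characterize nested choice axiomatically and estimate nests from data, while Aboutaleb et al. [1] search for a tree by mixed-integer optimization. For the multinomial logit, Chierichetti et al. [3] separate adaptive from non-adaptive learning when the cost is the number of sampled choices.

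The linear-algebraic part of Proposition 4.2 belongs to the literature on equal unions of sets [7, 11] and on hypergraph two-coloring [10]. On its own, it gives only a linear bound for unrestricted slates. The logarithmic factor comes from combining it with random coloring [5] at every slate size.

## 7. DISCUSSION AND CONCLUSIONS

We have determined, up to constant factors, how many fixed slates of each maximum size are needed to identify a fixed-weight nested logit tree from its choice probabilities. Slates of order $N^{1/3}$ items match the quadratic count of [2] without adaptivity. Larger slates reduce the count to order $N\log N$, and no further.

The lower bound also has a lesson for experimental design. Slates containing about half of the items rarely omit a whole nest, so they say little about how large nests are grouped. A design intended for deep trees must place every item in small slates as well.

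Several questions remain. The upper and lower bounds on $m(N,N)$ differ asymptotically by a factor of $1/\ln2\approx1.44$, and we do not know the correct constant. We have not determined the dependence on $k$ for randomized designs. Finally, the sample bound in Proposition 3.6 is exponential in the depth, and it would be useful to know the best tradeoff between distinct slates and total observations.
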